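# Inertial Projection Methods and the Exact Rate per Gradient Evaluation for Quasi-Variational Inequalities with Prescribed Pointwise Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider quasi-variational inequalities whose operator is the gradient of a smooth, strongly convex function plus a known operator. Suppose that the constraint map and the known operator act pointwise in $L^2$, and that the problem is uniquely solvable for every function with given convexity and smoothness constants. For each such choice of data, we determine exactly the best linear rate per gradient evaluation that a deterministic or randomized method can guarantee. No Lipschitz, monotonicity or smallness condition is imposed on the known data. Whenever this rate is below one, it is attained by an inertial method with an implicit projection step. For pure gradient operators, the rate is an explicit function of the condition number and of one angle associated with the constraint map.

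**Keywords** Quasi-variational inequalities · inertial methods · optimal linear rate · lower complexity bounds · Hilbert spaces

**Mathematics Subject Classification** 47J20 · 47J25 · 65K15 · 90C60

## 1 Introduction

A *Quasi-Variational Inequality* (QVI) is a variational inequality whose feasible set $K(x)$ depends on the unknown $x$. We treat operators of the form $\mathcal F=\nabla f+M$, where $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and we write $q=\mu/L$. Cost is measured in evaluations of $\nabla f$. This is natural in control problems, where a gradient requires solving differential equations while $K$ and $M$ act pointwise.

Projection methods for QVIs, such as those in [1,2], are usually analyzed under the condition
$$\|P_{K(x)}(z)-P_{K(y)}(z)\|\le\lambda\|x-y\|\quad\text{for all }x,y,z. \tag{1}$$
Shehu, Gibali and Sagratella [3] added an inertial step to the relaxed projection method. They proved strong convergence for $\mu$-strongly monotone, $L$-Lipschitz operators when $\lambda<1-\sqrt{1-q^2}$. Inertia gave a large speed-up in their experiments, but their estimates do not show one. A linear rate under the same condition appears in [4]. Nesterov and Scrimali [5] reached the range $\lambda<q$ with a two-level scheme. For gradient operators and moving sets, Wachsmuth [6] showed that the sharp range for unique solvability is
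$$\lambda<\lambda_*:=\frac{2\sqrt q}{1+q}.$$

In convex optimization the effect of inertia is known precisely. The triple momentum method [7] has rate $1-\sqrt q$, which Drori and Taylor [8] proved optimal among deterministic methods. Upadhyaya et al. [9] recently attained the same rate for composite problems, which covers constant $K$ and $M=0$.

The experiments in [3] raise the corresponding question for QVIs: how much can inertia gain for a given constraint map? A worst-case bound over all maps satisfying (1) does not answer it. We fix $K$ and $M$, take the worst case over $f$ only, and prove the following.

1. We associate with $(K,M,q)$ a number $\rho_*\in[0,1]$. If $\rho_*<1$ and the QVI is solvable for every $f$, an inertial method converges at rate $\rho_*$ in any Hilbert space. It uses one gradient and one implicit projection per iteration (Theorem 3.1).
2. For *every* pointwise pair $(K,M)$ in $L^2$ for which the QVI is always uniquely solvable, $\rho_*$ is the optimal rate. This holds among all deterministic and randomized methods, even those with complete knowledge of $K$ and $M$ (Theorems 4.1 and 4.2).
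3. For $M=0$, we compute $\rho_*$ from a single number $\lambda_K$, which is at most the constant in (1) and is defined even if (1) fails. The formula has two regimes (Theorem 5.1). Under (1) with $\lambda<\lambda_*$, one ordinary projection can replace the implicit step, with a loss that vanishes as $q\to0$ (Theorem 5.2).

Several ingredients come from earlier work. The upper bound combines the weighted off-by-one inequality [10], which also underlies [7], with reflections of Peaceman–Rachford type [11]. The hard functions have the projection form used by Drori [12], building on [8]. Randomized methods are handled by a robust zero-chain argument in the spirit of [13]. To our knowledge, the formula for $\rho_*$ and its optimality for each individual constraint map are new.

Section 2 collects the tools. Section 3 presents the method, and Section 4 proves its optimality. Section 5 gives explicit rates and examples, and Section 6 concludes.

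## 2 Preliminaries

Let $\mathcal H$ be a real Hilbert space, let $M:\mathcal H\to\mathcal H$, and let $K:\mathcal H\rightrightarrows\mathcal H$ have nonempty, closed and convex values. The QVI asks for $x^*\in K(x^*)$ such that
$$\langle\nabla f(x^*)+M(x^*),z-x^*\rangle\ge0\quad\text{for all }z\in K(x^*). \tag{2}$$
After dividing by $L$, we assume $L=1$ and $\mu=q\in\,]0,1[$. Let $\mathcal S_q$ be the class of $q$-strongly convex functions on $\mathcal H$ with $1$-Lipschitz gradient.

We write $P_C$ and $N_C$ for the metric projection and the normal cone of a closed convex set $C$. Put
$$\mathcal G:=\{(x,g):x\in K(x),\ -g-M(x)\in N_{K(x)}(x)\},\qquad \mathcal D:=\mathcal G-\mathcal G.$$
Then $x^*$ solves (2) if and only if $(x^*,\nabla f(x^*))\in\mathcal G$.

For $(u,v)\in\mathcal H\times\mathcal H$ and $\varepsilon>0$, define
$$\xi=u-v,\qquad\eta=v-qu,\qquad A_\varepsilon(u,v)=\varepsilon\xi+\eta,\qquad B_\varepsilon(u,v)=\varepsilon\xi-\eta. \tag{3}$$
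Note that $\xi+\eta=(1-q)u$, and that $(A_\varepsilon,B_\varepsilon)$ is a linear bijection of $\mathcal H\times\mathcal H$.

The first lemma restates a standard inequality for smooth convex functions.

**Lemma 2.1** *Let $f\in\mathcal S_q$ and $x^*\in\mathcal H$. Let $\hat\xi(y),\hat\eta(y)$ be given by (3) with $(u,v)=(y-x^*,\nabla f(y)-\nabla f(x^*))$. There are functions $h,h^\circ:\mathcal H\to[0,\infty[$ such that*
$$\langle\hat\xi(y),\hat\eta(z)\rangle\le h(y)+h^\circ(z)\quad\text{for all }y,z, \tag{4}$$
*with equality when $y=z$. In particular, $\langle\hat\xi(y),\hat\eta(y)\rangle\ge0$.*

*Proof* The function $\varphi(y)=f(y)-f(x^*)-\langle\nabla f(x^*),y-x^*\rangle-\frac q2\|y-x^*\|^2$ is convex, and its gradient $\hat\eta$ is $(1-q)$-Lipschitz. Hence [14, Theorem 18.15]
$$\varphi(y)\ge\varphi(z)+\langle\hat\eta(z),y-z\rangle+\frac{\|\hat\eta(y)-\hat\eta(z)\|^2}{2(1-q)}.$$
Put $h=(1-q)\varphi-\frac12\|\hat\eta\|^2$. Multiplying by $1-q$ and using $(1-q)(y-x^*)=\hat\xi(y)+\hat\eta(y)$, we get
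$$h(y)\ge h(z)+\langle\hat\eta(z),\hat\xi(y)-\hat\xi(z)\rangle.$$
This is (4) with $h^\circ=\langle\hat\xi,\hat\eta\rangle-h$. Both functions vanish at $x^*$. Taking $z=x^*$ or $y=x^*$ in (4) shows that they are nonnegative. □

**Lemma 2.2** *Assume (1). If $n\in N_{K(x)}(p)$ and $n'\in N_{K(x')}(p')$, then*
$$\langle n-n',p-p'\rangle\ge-\lambda\|x-x'\|\,\|n-n'\|.$$

*Proof* For $t>0$, let $p_t=P_{K(x)}(p'+tn')$. Since $P_{K(x')}(p'+tn')=p'$, we have $\|p_t-p'\|\le\lambda\|x-x'\|$. Also $n_t:=n'+(p'-p_t)/t\in N_{K(x)}(p_t)$. By monotonicity of $N_{K(x)}$,
$$\langle n-n_t,p-p'\rangle\ge\langle n-n_t,p_t-p'\rangle\ge-\lambda\|x-x'\|\,\|n-n_t\|.$$
Let $t\to\infty$. □

We also use three classical theorems.

**Lemma 2.3**

(a) (Kirszbraun [14]) *A $\rho$-Lipschitz map from a subset of $\mathcal H$ to $\mathcal H$ has a $\rho$-Lipschitz extension to $\mathcal H$.*

(b) (Lyapunov [15]) *Let $S\subset\mathbb R^m$ be measurable, $w\in L^1(S;\mathbb R^n)$ and $t\in[0,1]$. Then $\int_{S'}w=t\int_Sw$ for some measurable $S'\subset S$.*

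(c) (Sion [16]) *Let $I$ be a compact interval and $\mathcal T\subset\mathbb R^n$ a nonempty convex set. If $\Psi:I\times\mathcal T\to\mathbb R$ is continuous and convex–concave, then $\min_I\sup_{\mathcal T}\Psi=\sup_{\mathcal T}\min_I\Psi$.*

## 3 The Inertial Method

For $\rho\in[0,1[$, let $I_\rho:=[\,1-\rho^2,\ (1-\rho^2)^{-1}]$.

**Definition 3.1** A pair $(\rho,\varepsilon)$ is *admissible* if $\rho\in[0,1[$, $\varepsilon\in I_\rho$ and
$$\|A_\varepsilon(u,v)\|\le\rho\,\|B_\varepsilon(u,v)\|\quad\text{for all }(u,v)\in\mathcal D. \tag{5}$$
We denote by $\rho_*$ the least $\rho$ occurring in an admissible pair, and set $\rho_*=1$ if there is none.

The minimum exists by compactness. Apart from $q$, it depends only on the scaled relative graph [17] of the operator $x\mapsto M(x)+N_{K(x)}(x)$.

**Algorithm 3.1**

**Initialization:** Choose $\varepsilon>0$ and $x^0\in\mathcal H$. Put $y^{-1}=y^0=x^0$ and
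$$\theta=\max\{0,1-\varepsilon\},\quad\sigma=\max\{0,1-\varepsilon^{-1}\},\quad\tau=1-\theta+q(1-\sigma),\quad\gamma=\frac{2-\theta-\sigma}{\tau}.$$

**Iterative step:** With $\xi^j=y^j-\nabla f(y^j)$ and $\eta^j=\nabla f(y^j)-qy^j$, compute for $k\ge0$
$$\begin{cases}
w^k=\tau^{-1}\big[(\xi^k-\theta\xi^{k-1})-(\eta^k-\sigma\eta^{k-1})\big],\\[2pt]
x^{k+1}=P_{K(x^{k+1})}\big(w^k-\gamma M(x^{k+1})\big),\\[2pt]
g^{k+1}=(x^{k+1}-w^k)/\gamma,\\[2pt]
y^{k+1}=(1-q)^{-1}\big[\theta\xi^k+\sigma\eta^k+(1-\sigma)A_\varepsilon(x^{k+1},g^{k+1})\big].
\end{cases} \tag{6}$$

**Remark 3.1**

1. The inertial parameters are $\theta$ and $\sigma$. They satisfy $\theta\sigma=0$ and $1-\theta=\varepsilon(1-\sigma)$. The condition $\varepsilon\in I_\rho$ means $\theta,\sigma\le\rho^2$.
2. For $\varepsilon=1$ there is no inertia: $y^k=x^k$ and $w^k=x^k-\frac2{1+q}\nabla f(x^k)$.
3. The second line of (6), the *implicit step*, does not involve $f$. Since $(1-\sigma)B_\varepsilon(x,g)=\tau(x-\gamma g)$, the second and third lines are equivalent to
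$$(x^{k+1},g^{k+1})\in\mathcal G,\qquad(1-\sigma)B_\varepsilon(x^{k+1},g^{k+1})=\tau w^k. \tag{7}$$

We first show that the algorithm is well defined.

**Lemma 3.1** *Let $(\rho,\varepsilon)$ be admissible. Then (2) and the implicit step each have at most one solution. Moreover, (2) is solvable for every $f\in\mathcal S_q$ if and only if the implicit step is solvable for every $w^k\in\mathcal H$.*

*Proof* By (5), the rule $T(B_\varepsilon p)=A_\varepsilon p$, $p\in\mathcal G$, defines a $\rho$-Lipschitz map on $B_\varepsilon(\mathcal G)$. This gives uniqueness in (7). Extend $T$ to $\mathcal H$ by Lemma 2.3(a), and put $\bar{\mathcal G}=\{p:A_\varepsilon p=T(B_\varepsilon p)\}\supset\mathcal G$. The implicit step is always solvable exactly when $\bar{\mathcal G}=\mathcal G$.

Let $f\in\mathcal S_q$. The maps $x\mapsto x-\nabla f(x)$ and $x\mapsto\nabla f(x)-qx$ are monotone and Lipschitz, with sum $(1-q)x$. Hence $x\mapsto A_\varepsilon(x,\nabla f(x))$ is strongly monotone and Lipschitz, and therefore bijective. Since $\|A_\varepsilon\|^2-\|B_\varepsilon\|^2=4\varepsilon\langle\xi,\eta\rangle$, Lemma 2.1 shows that
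$$U:A_\varepsilon(x,\nabla f(x))\mapsto B_\varepsilon(x,\nabla f(x))$$
is nonexpansive on $\mathcal H$. Thus $T\circ U$ has exactly one fixed point. Equivalently, the graph of $\nabla f$ meets $\bar{\mathcal G}$ in exactly one point. This proves uniqueness for (2), and existence when $\bar{\mathcal G}=\mathcal G$.

Conversely, let $(x,g)\in\bar{\mathcal G}$ and take $f(y)=\frac12\|y-x\|^2+\langle g,y\rangle$. The unique intersection point is $(x,g)$. If (2) is solvable for this $f$, then $(x,g)\in\mathcal G$. □

**Theorem 3.1** *Let $(\rho,\varepsilon)$ be admissible, and suppose that (2) is solvable for every $f\in\mathcal S_q$. Then, for every $f\in\mathcal S_q$, Algorithm 3.1 converges strongly to the unique solution $x^*$, and*
$$\|x^{k+1}-x^*\|\le\sqrt2\,\max\{\varepsilon,\varepsilon^{-1}\}\,\rho^k\,\|x^0-x^*\|,\qquad k\ge0.$$

*Proof* Write $\hat\xi_k,\hat\eta_k,h_k,h_k^\circ$ for the quantities of Lemma 2.1 at $y^k$. Put $u_k=x^k-x^*$, $v_k=g^k-\nabla f(x^*)$ and
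$$a_k=(\hat\xi_k-\theta\hat\xi_{k-1})+(\hat\eta_k-\sigma\hat\eta_{k-1}),\qquad b_k=(\hat\xi_k-\theta\hat\xi_{k-1})-(\hat\eta_k-\sigma\hat\eta_{k-1}).$$
The first, third and fourth lines of (6), together with $\xi^{k+1}+\eta^{k+1}=(1-q)y^{k+1}$, give
$$a_{k+1}=(1-\sigma)A_\varepsilon(u_{k+1},v_{k+1}),\qquad b_k=(1-\sigma)B_\varepsilon(u_{k+1},v_{k+1}). \tag{8}$$
Define the nonnegative numbers
$$E_k=\theta h_k+\sigma h_k^\circ,\qquad W_k=(1-\sigma)h_k+(1-\theta)h_k^\circ,\qquad V_k=\|a_k\|^2+4E_{k-1}.$$
Using $\theta\sigma=0$ and (4), we obtain
$$\begin{aligned}
\tfrac14(\|a_k\|^2-\|b_k\|^2)&=\langle\hat\xi_k,\hat\eta_k\rangle-\theta\langle\hat\xi_{k-1},\hat\eta_k\rangle-\sigma\langle\hat\xi_k,\hat\eta_{k-1}\rangle\\
&\ge h_k+h_k^\circ-\theta(h_{k-1}+h_k^\circ)-\sigma(h_k+h_{k-1}^\circ)=W_k-E_{k-1}.
\end{aligned}$$
Moreover $\theta=\theta(1-\sigma)\le\rho^2(1-\sigma)$, and likewise $\sigma\le\rho^2(1-\theta)$. So $E_k\le\rho^2W_k$, and therefore
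$$\|b_k\|^2\le V_k,\qquad\rho^2\|b_k\|^2+4E_k\le\rho^2V_k. \tag{9}$$

By (7), $(u_{k+1},v_{k+1})\in\mathcal D$. Hence (5) and (8) give $\|a_{k+1}\|\le\rho\|b_k\|$, and (9) yields $V_{k+1}\le\rho^2V_k$.

Since $y^{-1}=y^0$ and $\langle\hat\xi_0,\hat\eta_0\rangle\ge0$,
$$V_0\le\|\hat\xi_0+\hat\eta_0\|^2+4\langle\hat\xi_0,\hat\eta_0\rangle\le2(1-q)^2\|u_0\|^2. \tag{10}$$
Finally, (8) gives $(1-q)u_{k+1}=\frac{a_{k+1}+b_k}{2(1-\theta)}+\frac{a_{k+1}-b_k}{2(1-\sigma)}$. Collecting the coefficients of $a_{k+1}$ and $b_k$, we get
$$(1-q)\|u_{k+1}\|\le\max\{\varepsilon,\varepsilon^{-1}\}\max\{\|a_{k+1}\|,\|b_k\|\}. \tag{11}$$
The last maximum is at most $\sqrt{V_k}\le\rho^k\sqrt{V_0}$, and the result follows. □

## 4 Optimality of the Method

In this section $\mathcal H=L^2(\Omega;\mathbb R^d)$, where $\Omega\subset\mathbb R^m$ is nonempty, bounded and open. We call $(K,M)$ *pointwise* if
$$K(x)=\{z\in\mathcal H:z(\omega)\in K_0(\omega,x(\omega))\text{ a.e.}\},\qquad M(x)(\omega)=M_0(\omega,x(\omega)).$$
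The function $f\in\mathcal S_q$ is not required to be pointwise.

A *method* produces, for each $k\ge0$, an estimate $x^k$ and a query point $y^k$. These are measurable functions of a random seed and of the answers $(f(y^i),\nabla f(y^i))$, $i<k$. They may depend on $K$, $M$ and $q$ in any way. In particular, projections and evaluations of $M$ are free.

**Theorem 4.1** *Let $(K,M)$ be pointwise and $0<\rho<\rho_*$. There is $c>0$ with the following property. For every method and every $\delta>0$, there are $f\in\mathcal S_q$ and a solution $x^*$ of (2), with $\|x^*\|\le1/c$, such that*
$$\operatorname{Prob}\big(\|x^k-x^*\|\ge c\rho^k\text{ for all }k\ge0\big)\ge1-\delta.$$

*Proof* **Step 1: decomposability.** Let $(x,g),(x',g')\in\mathcal G$ and let $S\subset\Omega$ be measurable. We claim that
$$(x'',g''):=1_S(x,g)+1_{\Omega\setminus S}(x',g')\in\mathcal G. \tag{12}$$
Clearly $x''\in K(x'')$. If $z\in K(x'')$, then $1_Sz+1_{\Omega\setminus S}x\in K(x)$, so $\int_S(g+M(x))\cdot(z-x)\ge0$. Adding the analogous inequality on $\Omega\setminus S$ proves (12).

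From now on we consider the problem $(x,\nabla f(x))\in\mathcal G$, and use only (12) and $\rho<\rho_*$.

**Step 2: one pair that violates (5) for all $\varepsilon\in I_\rho$.** For $(u,v)\in\mathcal D$, let
$$\Psi(\varepsilon):=\frac{\|A_\varepsilon\|^2-\rho^2\|B_\varepsilon\|^2}{\varepsilon}=(1-\rho^2)\Big(\varepsilon\|\xi\|^2+\frac{\|\eta\|^2}{\varepsilon}\Big)+2(1+\rho^2)\langle\xi,\eta\rangle.$$
This is convex in $\varepsilon$ and linear in the triple $(\|\xi\|^2,\langle\xi,\eta\rangle,\|\eta\|^2)$.

The set of these triples is convex. Indeed, given two elements of $\mathcal D$ and $t\in[0,1]$, Lemma 2.3(b) provides a set $S$ carrying the fraction $t$ of all six integrals. By (12), the pair equal to the first element on $S$ and to the second off $S$ lies in $\mathcal D$. Its triple is the required convex combination.

Since $\rho<\rho_*$, for each $\varepsilon\in I_\rho$ some pair has $\Psi(\varepsilon)>0$. By Lemma 2.3(c), a single pair has $\Psi>0$ on all of $I_\rho$. Write it as the difference of two points $(\bar x,\bar g)\pm(u,v)$ of $\mathcal G$. Below, $\xi,\eta,\Psi$ refer to this half-difference $(u,v)$. We have $u\ne0$, since otherwise $A_1=0$ and $\Psi(1)\le0$.

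We make two normalizations. The substitution $f\mapsto\frac{1+q}2\|\cdot\|^2-f$, $(x,g)\mapsto(x,(1+q)x-g)$ preserves $\mathcal S_q$, property (12), the solutions and the information given by a query. It exchanges $\xi$ and $\eta$, and replaces $\Psi(\varepsilon)$ by $\Psi(1/\varepsilon)$. So we may assume $\|\eta\|\le\|\xi\|$. By translating $x$ and adding a fixed linear function to $f$, we may also assume $\bar x=\bar g=0$. Then (12) gives
$$(\chi u,\chi v)\in\mathcal G\quad\text{for every measurable }\chi:\Omega\to\{-1,1\}. \tag{13}$$

Fix $\varepsilon=\max\{1-\rho^2,\|\eta\|/\|\xi\|\}\in I_\rho$. Write $A=A_\varepsilon(u,v)$, $B=B_\varepsilon(u,v)$, $\psi=\Psi(\varepsilon)>0$ and $\zeta=\langle A,B\rangle=\varepsilon^2\|\xi\|^2-\|\eta\|^2$. Then $\zeta\ge0$, and $\zeta=0$ unless $\varepsilon=1-\rho^2$. In both cases
$$(1-\rho^2)\zeta/\varepsilon=\zeta. \tag{14}$$

**Step 3: the hard functions.** Let $m_j=(1-\rho^2)\rho^{2j}$. By repeated use of Lemma 2.3(b), partition $\Omega$ into sets $S_0,S_1,\dots$ such that
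$$\int_{S_j}a\cdot b=m_j\langle a,b\rangle\quad\text{for all }a,b\in\operatorname{span}\{\xi,\eta\}.$$
On any set left over by this process, $\xi$ and $\eta$ vanish almost everywhere, and we add that set to $S_0$.

The functions $r_n(\omega)=\operatorname{sign}\sin(2^n\pi\omega_1)$ tend to zero weak-$*$ in $L^\infty(\Omega)$. For positive integers $n_0,n_1,\dots$ to be chosen later, put
$$e_j=r_{n_j}1_{S_j},\qquad\chi=\sum_{j\ge0}e_j,\qquad p_k=\sum_{j<k}e_j\eta-\tfrac12e_kB.$$
Let $C_k=\operatorname{conv}\{p_0,\dots,p_k\}$, and let $C$ be the closure of $\bigcup_kC_k$. Define
$$f(x)=\frac q2\|x\|^2+\frac1{1-q}\max_{p\in C}\Big\{\langle p,(1-q)x-\chi\xi\rangle-\frac12\|p\|^2\Big\}. \tag{15}$$
The second term is convex, and $\nabla f(x)=qx+P_C((1-q)x-\chi\xi)$. Hence $f\in\mathcal S_q$.

Put $x^*=\chi u$. Then $(1-q)x^*-\chi\xi=\chi\eta=\lim_kp_k\in C$, so $\nabla f(x^*)=\chi v$. By (13), $x^*$ is a solution.

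Let $f_k$ be defined by (15) with $C_k$ in place of $C$. Elements of $C_k$ vanish outside $S_0\cup\dots\cup S_k$, so $f_k$ depends only on $n_0,\dots,n_k$.

**Step 4: the information in one query.** Put $d_j=p_{j+1}-p_j=\frac12(e_jA-e_{j+1}B)$. We claim that
$$\langle y,d_j\rangle\le\frac{m_j\psi}4\ \text{ for all }j\ge k\quad\Longrightarrow\quad f(y)=f_k(y),\ \ \nabla f(y)=\nabla f_k(y). \tag{16}$$
From $\xi=(A+B)/(2\varepsilon)$ and (14), we get
$$\langle\chi\xi,d_j\rangle=\frac{m_j}{4\varepsilon}\langle A+B,A-\rho^2B\rangle=\frac{m_j}4(\psi+\zeta).$$
Let $w=(1-q)y-\chi\xi$, and write $p=P_{C_k}(w)$ as a convex combination $\sum_{i\le k}t_ip_i$. Then $\langle p,d_k\rangle=-t_km_k\zeta/4$, while $\langle p,d_j\rangle=0$ for $j>k$. Since $\zeta\ge0$,
$$\langle w-p,d_j\rangle\le(1-q)\langle y,d_j\rangle-\frac{m_j\psi}4\le0\qquad(j\ge k).$$
The inequality $\langle w-p,p_j-p\rangle\le0$ holds for $j\le k$ by the definition of $p$. The last display extends it to all $j$. Hence $p=P_C(w)$, which proves (16).

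**Step 5: choice of the frequencies.** Consider the auxiliary run of the method in which query $y^k$ is answered using $f_k$. In this run, $x^k$ and $y^0,\dots,y^k$ depend only on the seed and on $n_0,\dots,n_{k-1}$.

For every seed, the inner products in (17) below tend to zero as $n_k\to\infty$. We can therefore choose $n_0,n_1,\dots$ successively, independently of the seed, so that with probability at least $1-\delta2^{-k-1}$,
$$|\langle z,e_ka\rangle|\le m_k\min\Big\{\frac\psi4,\frac{\|u\|^2}2\Big\}\quad\text{for all }z\in\{x^k,y^0,\dots,y^k\},\ a\in\{A,B,u\}. \tag{17}$$
This fixes $f$.

With probability at least $1-\delta$, (17) holds for all $k$. On that event, $|\langle y^k,d_j\rangle|\le(m_j+m_{j+1})\psi/8\le m_j\psi/4$ whenever $j\ge k$. By (16) and induction, the auxiliary run coincides with the run on $f$. Moreover,
$$\sqrt{m_k}\,\|u\|\,\|x^*-x^k\|\ge\langle x^*-x^k,e_ku\rangle\ge\tfrac12m_k\|u\|^2.$$
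Thus $\|x^k-x^*\|\ge\frac12\sqrt{1-\rho^2}\,\|u\|\rho^k$ for all $k$. In the original coordinates, $\|x^*\|\le\|\bar x\|+\|u\|$. Both constants are independent of the method and of $\delta$. □

Combining the two bounds gives the main result.

**Theorem 4.2** *Let $(K,M)$ be pointwise, and suppose that (2) has exactly one solution for every $f\in\mathcal S_q$. Then $\rho_*$ is the least number $\rho$ for which some method guarantees*
$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\le\rho\quad\text{almost surely, for every }f\in\mathcal S_q.$$
*If $\rho_*<1$, Algorithm 3.1 attains it with any $\varepsilon$ for which $(\rho_*,\varepsilon)$ is admissible.*

*Proof* Theorem 4.1 excludes every smaller number. If $\rho_*<1$, apply Theorem 3.1. If $\rho_*=1$, a constant sequence attains it. □

We can now bound the possible gain from inertia. Let $\beta\in[0,\infty]$ be the least constant for which (5) holds with $\varepsilon=1$. If $\beta<1$, then by (8) and (9) each step without inertia multiplies the error by at most $\beta$.

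**Corollary 4.1** *We have $\rho_*<1$ if and only if $\beta<1$. In that case,*
$$1-\beta\le1-\rho_*\le\sqrt{\frac{1-\beta}{1+\beta}}.$$

*Proof* If $\beta<1$, then $(\beta,1)$ is admissible, so $\rho_*\le\beta$.

Conversely, let $(\rho,\varepsilon)$ be admissible. Put $\nu=(1-\varepsilon)/(1+\varepsilon)$, $A=A_\varepsilon$ and $B=B_\varepsilon$. The pair $(A_1,B_1)$ is a positive multiple of $(A+\nu B,B+\nu A)$. On $\mathcal D$,
$$\|B+\nu A\|^2-\|A+\nu B\|^2\ge(1-\nu^2)(1-\rho^2)\|B\|^2,\qquad\|B+\nu A\|\le(1+\rho|\nu|)\|B\|.$$
Hence $\beta\le(\rho+|\nu|)/(1+\rho|\nu|)<1$, and
$$\frac{1-\beta}{1+\beta}\ge\frac{1-\rho}{1+\rho}\min\{\varepsilon,\varepsilon^{-1}\}\ge(1-\rho)^2.\qquad\square$$

In the setting of Theorem 4.2, no method therefore gains more than a square root over the bound $\beta$.

## 5 Explicit Rates and Examples

Let $\mathcal H$ again be arbitrary, and let $M=0$. We assume that at least two points satisfy $x\in K(x)$.

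**Definition 5.1** The *tilt* $\lambda_K$ is the least $\lambda\in[0,1]$ such that
$$\langle n-n',x-x'\rangle\ge-\lambda\|n-n'\|\,\|x-x'\|$$
whenever $x\in K(x)$, $x'\in K(x')$, $n\in N_{K(x)}(x)$ and $n'\in N_{K(x')}(x')$.

Equivalently, $\lambda_K$ is the least nonnegative constant with $\langle u,v\rangle\le\lambda_K\|u\|\|v\|$ on $\mathcal D$. By Lemma 2.2, condition (1) implies $\lambda_K\le\lambda$. Put
$$\lambda_c:=\frac{\sqrt q\,(3+\sqrt q)}{2+\sqrt q+q}.$$

**Theorem 5.1** *Under the assumptions of this section, $\rho_*=r(\lambda_K)$, where $r$ is defined as follows.*

1. *For $0\le\lambda\le\lambda_c$, $r(\lambda)$ is the unique root in $]0,1[$ of*
$$\rho\,(3+q-\rho^2)=\frac{2(1-q)}{\sqrt{1-\lambda^2}}.$$
2. *For $\lambda_c\le\lambda<\lambda_*$,*
$$r(\lambda)=\frac{1-\sqrt q}{1+\sqrt q}\sqrt{\frac{1+\lambda}{1-\lambda}}.$$
3. *For $\lambda\ge\lambda_*$, $r(\lambda)=1$.*

*If $\lambda_K<\lambda_*$, then $(\rho_*,\varepsilon)$ is admissible for $\varepsilon=\max\{1-\rho_*^2,\sqrt q\}$.*

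*Proof* The set $\mathcal D$ contains a pair $(u,0)$ with $u\ne0$, so $\rho=0$ is not admissible. Fix $\rho\in\,]0,1[$ and $\varepsilon\in I_\rho$, and put $s=\varepsilon\frac{1-\rho}{1+\rho}$ and $t=\varepsilon\frac{1+\rho}{1-\rho}$. Then $(1-\rho)^2\le s<1<t$, and
$$\frac{\|A_\varepsilon\|^2-\rho^2\|B_\varepsilon\|^2}{1-\rho^2}=\langle s\xi+\eta,t\xi+\eta\rangle=c_0\langle u,v\rangle-c_1\|u\|^2-c_2\|v\|^2, \tag{18}$$
where
$$c_0=(1-s)(t-q)+(q-s)(t-1),\quad c_1=(q-s)(t-q),\quad c_2=(1-s)(t-1).$$

Testing with $(u,0)$ shows that (5) requires $s\le q$, and hence $\rho\ge1-\sqrt q$. Suppose that $s\le q$, so that $c_0,c_2>0$ and $c_1\ge0$. Since normal cones are cones, $\mathcal D$ is invariant under multiplying $v$ by a positive scalar. Optimizing this scalar in (18) shows that (5) is equivalent to
$$\lambda_K\le2\sqrt{c_1c_2}/c_0. \tag{19}$$

Expanding gives $c_0^2-4c_1c_2=(1-q)^2(t-s)^2$ and $c_0=(1+q)(s+t)-2(q+\varepsilon^2)$. So the right side of (19) equals $\sqrt{1-\Sigma^{-2}}$, where
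$$\Sigma=\frac{c_0}{(1-q)(t-s)}=\frac{(1+q)(1+\rho^2)-(1-\rho^2)(\varepsilon+q/\varepsilon)}{2(1-q)\rho}. \tag{20}$$

Over $I_\rho$, expression (20) is largest at $\varepsilon(\rho)=\max\{1-\rho^2,\sqrt q\}$. This choice satisfies $s\le q$ whenever $\rho\ge1-\sqrt q$. Indeed, either $s=(1-\rho)^2$, or $\varepsilon=\sqrt q\ge1-\rho^2\ge\frac{1-\rho}{1+\rho}$.

Put $\rho_c=\sqrt{1-\sqrt q}$ and $\rho_0=\frac{1-\sqrt q}{1+\sqrt q}$. Substituting $\varepsilon(\rho)$ in (20), we obtain
$$\Sigma(\rho)=\begin{cases}\dfrac{\rho(3+q-\rho^2)}{2(1-q)},&1-\sqrt q\le\rho\le\rho_c,\\[10pt]\dfrac12\Big(\dfrac\rho{\rho_0}+\dfrac{\rho_0}\rho\Big),&\rho_c\le\rho\le1.\end{cases}$$
This function is continuous and strictly increasing. Hence so is $\Lambda(\rho):=\sqrt{1-\Sigma(\rho)^{-2}}$, and
$$\Lambda(1-\sqrt q)=0,\qquad\Lambda(\rho_c)=\lambda_c,\qquad\Lambda(1)=\lambda_*.$$
We have shown that $\rho<1$ occurs in an admissible pair exactly when $\rho\ge1-\sqrt q$ and $\Lambda(\rho)\ge\lambda_K$. Inverting $\Lambda$ gives the three cases. □

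**Remark 5.1**

1. The value $r(0)=1-\sqrt q$ is the known rate of [7–9].
2. The choice $\varepsilon=\sqrt q$ needs no knowledge of $\lambda_K$. It is admissible with $\rho=\max\{\rho_c,r(\lambda_K)\}$ whenever $\lambda_K<\lambda_*$.
3. For $\lambda_K<\lambda_*$, taking $\varepsilon=1$ in (19) and (20) gives $\beta=\frac{1-q}{(1+q)\sqrt{1-\lambda_K^2}}$. If $\lambda_K=b\lambda_*$ with fixed $b\in[0,1[$ and $q\to0$, then
$$1-\beta\sim2q(1-b^2),\qquad1-\rho_*\sim\sqrt q\cdot\begin{cases}\sqrt{1-4b^2/3},&b\le3/4,\\2(1-b),&b\ge3/4.\end{cases}$$
So inertia gives a square-root gain at every fixed fraction of the threshold.

Table 1 evaluates these formulas.

**Table 1** Gradient evaluations per error reduction by a factor $e$, for $q=10^{-4}$ ($\lambda_*\approx0.02$).

| $\lambda_K$ | 0 | 0.010 | 0.015 | 0.019 |
|---|---|---|---|---|
| No inertia, $1/\ln(1/\beta)$ | 5000 | 6670 | 11400 | 51400 |
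| Optimal inertia, $1/\ln(1/\rho_*)$ | 99.5 | 122 | 200 | 1000 |

**Example 5.1** In $L^2(\Omega;\mathbb R^2)$, consider the implicit obstacle $K(x)=\{z:z_1\le\Phi(x_2)\}$, where $\Phi:\mathbb R\to\mathbb R$ has least Lipschitz constant $\ell$. The best constant in (1) is $\ell$. The implicit step has the solution $x=(\min\{w_1,\Phi(w_2)\},w_2)$.

The normals at $x\in K(x)$ are the pairs $(n,0)$ with $n\ge0$ and $n\,(x_1-\Phi(x_2))=0$. Complementarity and the Cauchy–Schwarz inequality give, on $\mathcal D$,
$$\langle u,v\rangle\le\|v\|\min\{\|u_1\|,\ell\|u_2\|\}\le\frac\ell{\sqrt{1+\ell^2}}\|u\|\|v\|.$$
Constant functions on the graph of $\Phi$ show that the constant is sharp. Thus $\lambda_K=\ell/\sqrt{1+\ell^2}$.

For $\ell<2\sqrt q/(1-q)$, Lemma 3.1 gives unique solvability, and the optimal rate for this particular $\Phi$ is $r(\lambda_K)$. When $q>3-2\sqrt2$, this range includes values $\ell>1$.

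Finally, we return to the cost model of [3], with one evaluation and one ordinary projection per iteration.

**Theorem 5.2** *Let $M=0$, $f\in\mathcal S_q$, and let (1) hold with $\lambda<\lambda_*$. Let $\tilde\rho\in[1-\sqrt q,1[$ be the unique solution of $\tilde\rho\Lambda(\tilde\rho)=\lambda$. Run Algorithm 3.1 with $\varepsilon=\max\{1-\tilde\rho^2,\sqrt q\}$, replacing the implicit step by $x^{k+1}=P_{K(x^k)}(w^k)$. Then (2) has a unique solution $x^*$, and*
$$\|x^{k+1}-x^*\|\le\frac{2\tilde\rho^{\,k}}{(1-q)\sqrt q}\|x^0-x^*\|,\qquad\ln\frac1{r(\lambda)}\le\Big(1+\frac{\lambda_*}{1-\lambda_*^2}\Big)\ln\frac1{\tilde\rho}.$$

*Proof* The map $x\mapsto P_{K(x)}(w)$ is a contraction, and $\lambda_K<\lambda_*$. So Theorem 5.1 and Lemma 3.1 give existence and uniqueness.

Use the notation of the proofs of Theorems 3.1 and 5.1 with $\rho=\tilde\rho$. Here $\sigma=0$. Relations (8)–(11) remain valid, since they do not use the second line of (6). By Lemma 2.2 and $c_0\lambda=2\tilde\rho\sqrt{c_1c_2}$,
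$$c_0\langle u_{k+1},v_{k+1}\rangle\le c_0\lambda\|u_k\|\|v_{k+1}\|\le\tilde\rho^2c_1\|u_k\|^2+c_2\|v_{k+1}\|^2.$$
Put $\tilde V_k=V_k+(1-\tilde\rho^2)c_1\|u_k\|^2$. Then (8), (9) and (18) give $\tilde V_{k+1}\le\tilde\rho^2\tilde V_k$. Since $(1-\tilde\rho^2)c_1\le q\varepsilon(1+\tilde\rho)^2\le4q$, (10) gives $\tilde V_0\le4\|u_0\|^2$. The first estimate now follows from (11).

For the second, note that $\operatorname{artanh}\Lambda=\operatorname{arcosh}\Sigma$. Its derivative with respect to $\ln\rho$ equals $1$ for $\rho>\rho_c$. For $1-\sqrt q<\rho<\rho_c$ it is at least $1$, because
$$(\rho\Sigma')^2-(\Sigma^2-1)=1-\frac{\rho^4(3+q-2\rho^2)}{(1-q)^2},$$
and the right side is decreasing and vanishes at $\rho_c$. Integrating from $r(\lambda)$ to $\tilde\rho$, and using $\lambda/\tilde\rho=\Lambda(\tilde\rho)<\lambda_*$, we get
$$\ln\frac{\tilde\rho}{r(\lambda)}\le\operatorname{artanh}\frac\lambda{\tilde\rho}-\operatorname{artanh}\lambda\le\frac{\lambda_*}{1-\lambda_*^2}\ln\frac1{\tilde\rho}.\qquad\square$$

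**Remark 5.2** The pointwise map $K(x)=\{z:z_1\le\lambda^2x_1+\lambda\sqrt{1-\lambda^2}\,x_2\}$ satisfies (1). It has the same set $\mathcal G$ as Example 5.1 with $\Phi(t)=\lambda t/\sqrt{1-\lambda^2}$, so its tilt is $\lambda$. Hence $r(\lambda)$ is also the optimal rate over the whole class (1). On that class, the exponent in Theorem 5.2 is optimal up to a factor $1+O(\sqrt q)$ as $q\to0$, uniformly in $\lambda<\lambda_*$.

## 6 Conclusions

For each pointwise pair $(K,M)$ in $L^2$ that gives a uniquely solvable QVI for all $f\in\mathcal S_q$, we determined the optimal linear rate per gradient evaluation. Whenever it is below one, a single step of memory with constant coefficients attains it. Longer memory, adaptive parameters, randomization and additional projections cannot improve the guarantee. For gradient operators, the rate is governed by the tilt of the constraint map.

The lower bound uses the pointwise structure and the infinite dimension of $L^2$. For an individual nonlocal or finite-dimensional constraint map, Theorem 3.1 still applies, but we do not claim that its rate is optimal.
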